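# Sharp rates for filtered and gradient-type subspace iteration before the spectral gap is resolved

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the trace error of subspace iteration can decay when the spectral gap is too small to matter. The subspace dimension $p$ is a fixed fraction of the order $n$, and the eigenvalues have a continuous limiting density that is positive inside an interval. The order tends to infinity before the number $k$ of block products does. From a random start, the classically optimal Chebyshev filter, with cutoff $\lambda_{p+1}$, has an error of order $k^{-2}\log^2k$. This is worse than no acceleration. The best cutoff gives $k^{-4}\log^2k$. No polynomial filter improves on $k^{-4}$, and an iteration that knows only the lower end of the spectrum attains this rate. At fixed degree $d\ge2$, replacing the exact cutoff by the smallest Ritz value improves $k^{-1}\log k$ to $k^{-2}$. From a vanishingly small Gaussian perturbation of the solution, the Riemannian steepest descent and unrestarted conjugate gradient methods of Alimisis, Saad and Vandereycken have rates $k^{-3}$ and $k^{-6}$, against $k^{-2}$ for the classical filter. No bounded choice of steps and momentum improves on $k^{-6}$.

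**AMS:** 65F15, 41A17, 60B20

## 1 Introduction

In electronic structure calculations, the dimension $p$ of the wanted invariant subspace grows in proportion to the order $n$ of the matrix. For a metallic system, the gap $\delta=\lambda_p-\lambda_{p+1}$ closes at the same time. Estimates in terms of $\delta$ then say little about the first $\delta^{-1/2}$ iterations, which may be all that one performs.

Alimisis, Saad and Vandereycken [3] compute the dominant subspace by Riemannian steepest descent (RSD) and Riemannian conjugate gradients (RCG), both with exact line search. Their benchmark is subspace iteration with the Chebyshev filter that damps $[\lambda_n,\lambda_{p+1}]$. We call the right endpoint of the damped interval the *cutoff*. The cutoff $\lambda_{p+1}$ is optimal in the classical minimax sense [11, §2.4], [16], and [3, §6.2] regards it as the most favourable setting for subspace iteration. Two observations in [3] are left unexplained. The gradient methods often start much faster than this benchmark (§6.3). Also, the benchmark can improve considerably when the cutoff is moved to $\lambda_{p+j}$ with $j>1$, an effect for which the authors know of no theory (§2.3).

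We prove that both effects change the exponent of convergence, and we find the best exponent for each class of methods. The table gives the exact order of the normalized trace error after $k$ block products, in the limit $n\to\infty$ of §2.1. A random start is a Gaussian block, and a warm start is a vanishingly small Gaussian perturbation of the solution. Empty entries are not treated.

| Method | Random start | Warm start |
|---|---|---|
| Chebyshev of fixed degree $d\ge2$, cutoff $\lambda_{p+1}$ | $k^{-1}\log k$ | $k^{-3/2}$ |
| Chebyshev of degree $k$, cutoff $\lambda_{p+1}$ | $k^{-2}\log^2k$ | $k^{-2}$ |
| Powers of $A-\lambda_nI$ | $k^{-2}$ | |
| Chebyshev of fixed degree, Ritz value as cutoff | $k^{-2}$ | |
| Chebyshev of degree $k$, best cutoff $\lambda_{p+j}$ | $k^{-4}\log^2k$ | |
| Best polynomial filter | $k^{-4}$ | $k^{-6}$ |
| RSD | | $k^{-3}$ |
| Unrestarted RCG, and best bounded steps and momentum | | $k^{-6}$ |

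In this regime, exact knowledge of $\lambda_{p+1}$ is harmful if it is used as the cutoff of a restarted Chebyshev filter. The Ritz value used in practice [21] does much better, and even gives the best constant that any sequence of cutoffs $\lambda_{p+j}$ can achieve.

Gap-dependent bounds for Riemannian methods are given in [3, 4, 5]. The gap-free bounds of [12, 14, 18] hold for all spectra and give errors of order $k^{-2}$ per eigenvalue, up to logarithms of $n$. Worst-case lower bounds for rank one are in [6]. Our starting formula for the projector onto a Gaussian sketch is known. It appears in [9] under a stable rank condition, and [2, 20] give other precise analyses of randomized range finders that extend to filters. The contribution here is the optimization over filters and the analysis of cutoffs produced by the iteration itself. For the warm start we reduce RSD and RCG to a quadratic problem with a power-law spectrum, for which the exponents are known [15, 19].

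Section 3 derives the limiting formulas. Section 4 treats Chebyshev filters, and Section 5 gives the general lower bound and a method that attains it. The gradient-type methods are studied in Section 6.

## 2 Background and notation

### 2.1 Notation and assumptions

Let $A$ be real symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. By orthogonal invariance we take $A$ diagonal. Arithmetic is exact. The error of a subspace with orthonormal basis $X\in\mathbb R^{n\times p}$ is
$$e(X)=\sum_{i\le p}\lambda_i-\operatorname{Tr}(X^TAX),$$
which is $2(\phi(X)-\phi^*)$ in the notation of [3]. With $\xi_i=(XX^T)_{ii}$, it is a sum of nonnegative terms:
$$e(X)=\sum_{i\le p}(\lambda_i-\lambda_p)(1-\xi_i)+\sum_{i>p}(\lambda_p-\lambda_i)\xi_i. \tag{1}$$

Except in Theorem 7, we consider a sequence of matrices with the following property.

**Standing assumption.** The spectra lie in $[-1,b]$ with $b>1$. Their empirical distributions converge to $d\rho=\rho(x)\,dx$, where $\rho$ is continuous on $[-1,b]$ and positive on $(-1,b)$. Moreover, $p/n\to\nu=\int_1^bd\rho$.

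Thus $\lambda_n\to-1$ and $\lambda_p,\lambda_{p+1}\to1$, which only fixes a shift and a scaling. Equispaced eigenvalues are an example. So is the finite difference Laplacian in three dimensions, for any $\nu\in(0,1)$, since its density is a convolution of three arcsine densities.

We put $L=b+1$ and $\kappa=\pi^2\rho(1)/6$. Limits of random quantities are in probability. The letters $c,K$ denote positive constants that may change from line to line. They may depend on $\rho$ and on a fixed degree, but not on $n$ or the iteration count. We write $x\asymp y$ for $cy\le x\le Ky$, and $x\sim y$ for $x/y\to1$.

### 2.2 Filters and cutoffs

Let $\Omega\in\mathbb R^{n\times p}$ be standard Gaussian. After $m$ cycles with polynomials $s_0,\dots,s_{m-1}$, subspace iteration has produced the span of $q_m(A)\Omega$, where $q_m=s_0\cdots s_{m-1}$. The cost is $k=\deg q_m$ block products.

The Chebyshev polynomials of the first and fourth kind are
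$$C_d(\cos t)=\cos dt,\qquad W_d(\cos t)=\frac{\sin((d+\frac12)t)}{\sin(t/2)}.$$
A cutoff $\theta$ is imposed by composing with $\ell_\theta(x)=(2x+1-\theta)/(1+\theta)$, which maps $[-1,\theta]$ onto $[-1,1]$.

**Algorithm 1 (subspace iteration with Ritz cutoffs).** Let $X_0$ be an orthonormal basis of the span of $\Omega$. For $j=0,1,\dots$:

1. Compute the smallest eigenvalue $\theta_j$ of $X_j^TAX_j$.
2. Set $s_j=C_d\circ\ell_{\theta_j}$ (*fixed degree*) or $s_j=(W_{2^j}\circ\ell_{\theta_j})^3$ (*doubling*).
3. Orthonormalize $s_j(A)X_j$ to obtain $X_{j+1}$.

In both variants, $(x-\theta_j)s_j(x)^2\ge(x-\theta_j)s_j(\theta_j)^2$ on $[-1,b]$. Hence $X_j^Ts_j(A)(A-\theta_jI)s_j(A)X_j\succeq0$, and therefore
$$\theta_{j+1}\ge\theta_j. \tag{2}$$

### 2.3 Known results

We use the following facts.

* **Markov's inequality.** On an interval of length $r$, a polynomial of degree $k$ satisfies $\max|q'|\le(2k^2/r)\max|q|$.
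* **Gaussian singular values** [8]. For $N\ge p$, the singular values of an $N\times p$ standard Gaussian matrix are within $\sqrt p+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$.
* **Darroch's theorem** [7]. If a sum of independent Bernoulli variables has an integer mean, that mean is a most likely value.
* **Gordon's theorem** [10]. For a closed subset $\mathcal K$ of the unit sphere, let $\omega=\mathbb E\max_{y\in\mathcal K}\zeta^Ty$, with $\zeta$ standard Gaussian. If $\sqrt{n-p}-\omega\to\infty$, the span of $\Omega$ misses $\mathcal K$ with probability tending to one.
* **The Marchenko–Pastur equation** [17]. For real continuous $g$, the spectral distribution of $p^{-1}\Omega^Tg(A)\Omega$ has a deterministic limit. For $\operatorname{Im}z>0$, the Stieltjes transform $\psi$ of this limit satisfies
$$z=-\frac1{\psi(z)}+\frac1\nu\int\frac{g}{1+g\psi(z)}\,d\rho. \tag{3}$$

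## 3 Subspace iteration for large matrices

This section reduces the iteration to scalar integrals and provides two tools for estimating them.

### 3.1 The error and the smallest Ritz value

For a nonzero polynomial $q$ we always write $w=q^2$ and $f=w/(w+\gamma)$. Here $\gamma>0$ is the unique solution of $\int f\,d\rho=\nu$, or equivalently of
$$\int_{-1}^1f\,d\rho=\int_1^b(1-f)\,d\rho. \tag{4}$$
Define
$$E(q)=\int_{-1}^1(1-x)f\,d\rho+\int_1^b(x-1)(1-f)\,d\rho. \tag{5}$$

Call $\theta\in(-1,b)$ *feasible* if, for $g=(x-\theta)w$ and some $\eta>0$,
$$g+\eta>0\ \text{ on }[-1,b],\qquad \int\frac g{g+\eta}\,d\rho>\nu. \tag{6}$$
Values near $-1$ are feasible, with $\eta=\sqrt{1+\theta}$. Values $\theta\ge1$ are not. The supremum $\theta(q)$ of the feasible values therefore lies in $(-1,1]$.

**Proposition 1.** *Let $q^{(n)}$ be polynomials of bounded degree, possibly dependent on $\Omega$, that converge to a deterministic $q\ne0$. For the span of $q^{(n)}(A)\Omega$, the error satisfies $e/n\to E(q)$, and the smallest Ritz value tends to $\theta(q)$.*

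*Proof.* For large $n$ we have $w\ge c$ on at least $(1+\nu)n/2$ eigenvalues. Hence, with probability tending to one,
$$\Omega^Tw(A)\Omega\succeq cnI,\qquad \|\Omega\|_2^2\le5n. \tag{7}$$
The Ritz values are the eigenvalues of the pencil $(\Omega^TAw(A)\Omega,\ \Omega^Tw(A)\Omega)$. On the event (7), they are Lipschitz functions of the coefficients in a neighbourhood of $q$, uniformly in $n$. We may thus assume $q^{(n)}=q$.

*The error.* For weights $w_i\ge0$ of which more than $p$ are positive, let
$$D(w)=\log\frac{\det(\Omega^T\operatorname{Diag}(w)\Omega)}{p!},\qquad F(w)=\min_{\gamma>0}\Big\{p\log\gamma+\sum_i\log(1+w_i/\gamma)\Big\}.$$
At the minimizer $\gamma_n$, the numbers $f_i=w_i/(w_i+\gamma_n)$ sum to $p$. Let $\Sigma$ be the $p$th elementary symmetric function of the weights. Then $\Sigma e^{-F}$ is the probability that independent Bernoulli variables with means $f_i$ sum to $p$. By Darroch's theorem it lies in $[1/(n+1),1]$.

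By the Cauchy–Binet formula, $Y=e^D/\Sigma$ is a convex combination of squared $p\times p$ minors of $\Omega$, each divided by $p!$. Each of these is distributed as a product of independent variables $\chi_j^2/j$, $j=1,\dots,p$. Thus $\mathbb EY=1$. Concavity of the logarithm and $\mathbb E\log(\chi_j^2/j)\ge-2/j$ give $\mathbb E\log Y\ge-\sum_{j\le p}2/j$. Since $|\log Y|\le2Y-\log Y$, we obtain
$$\mathbb E|D(w)-F(w)|\le K\log n,$$
uniformly in the weights.

Now take $w_i=w(\lambda_i)$ and $w_i^t=w_ie^{t\lambda_i}$. By Cauchy–Binet, $D(w^t)$ is convex in $t$. Its derivative at zero is $\operatorname{Tr}(X^TAX)$. For $|t|\le1$, using $\gamma_n$ in the definition of $F(w^t)$ gives
$$F(w^t)-F(w)\le\sum_i\log(1-f_i+f_ie^{t\lambda_i})\le t\sum_if_i\lambda_i+Knt^2.$$
Consequently,
$$t\Big(\operatorname{Tr}(X^TAX)-\sum_if_i\lambda_i\Big)\le Knt^2+|D(w^t)-F(w^t)|+|D(w)-F(w)|.$$
Taking $t=\pm n^{-1/2}$ shows that the bracket has expected modulus $O(\sqrt n\log n)$. Since $\gamma_n\to\gamma$, we get $e/n\to\int_1^bx\,d\rho-\int xf\,d\rho$. By (4), this equals $E(q)$.

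*The Ritz value from below.* Let $\theta$ be feasible. All Ritz values exceed $\theta$ if the span of $\Omega$ misses
$$\mathcal K=\{y:\|y\|=1,\ y^Tg(A)y\le0\}.$$
On $\mathcal K$ we have $y^T(I+g(A)/\eta)y\le1$. Cauchy–Schwarz and (6) give, for large $n$,
$$\omega^2\le\operatorname{Tr}\big((I+g(A)/\eta)^{-1}\big)\le(1-\nu-c)n.$$
Gordon's theorem applies.

*The Ritz value from above.* Let $\theta\in(-1,b)$ and $t>0$. Suppose that, along a subsequence, all Ritz values exceed $\theta+t$ with probability bounded away from zero. We show that $\theta\le\theta(q)$.

By (7), $\Omega^Tg(A)\Omega\succeq ctnI$ with probability bounded away from zero. The deterministic law in (3) is therefore supported in some $[c,\infty)$. Hence $\psi(iy)\to1/\eta$ as $y\downarrow0$, for some $\eta>0$. The imaginary part of (3) gives
$$\int\frac{g^2}{|g+1/\psi(iy)|^2}\,d\rho\le\nu.$$
By Fatou's lemma, the polynomial $g+\eta$ has no zero in $(-1,b)$. It is positive there, because $g(\theta)=0$. The same bound gives uniform integrability, so (3) yields $\int g/(g+\eta)\,d\rho=\nu$.

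Decreasing $\theta$ increases $g$ and makes this integral exceed $\nu$. A small increase of $\eta$ then gives (6). Thus every value in $(-1,\theta)$ is feasible. ∎

By induction on $j$, both variants of Algorithm 1 have deterministic limits:
$$q_0=1,\qquad\theta_j=\theta(q_j),\qquad q_{j+1}=s_jq_j.$$
From now on, $q_j$ and $\theta_j$ denote these limits. They satisfy (2) and $\theta_0>-1$.

### 3.2 Filters with a narrow transition

If $w$ is nearly exponential around $x=1$, then $f$ is nearly a Fermi–Dirac function with some temperature $T$. The next lemma is a version of Sommerfeld's low-temperature expansion. It also shows how small the oscillating part of the filter must be for this expansion to be guaranteed.

**Lemma 2.** *Consider a sequence of polynomials $q$ with $q(1)\ne0$ and of numbers $T\to0^+$. Put $v(u)=w(1+Tu)/w(1)$.*

*(a) If $v(u)\to e^{au}$ pointwise with $|a|\le1$, then $\liminf E(q)/T^2\ge\kappa$.*

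*(b) Suppose that all zeros of $q$ are real, the largest being $z\in[-1,1)$. Suppose also that $T=w(1)/w'(1)$ and $T/(1-z)\to0$. Then $v(u)\to e^u$ locally uniformly. If in addition*
$$B:=\frac1{w(1)}\int_{-1}^zw\,dx=o(T^2),$$
*then $E(q)\sim\kappa T^2$.*

*Proof.* (a) It suffices to consider subsequences on which $\gamma/w(1)\to t\in[0,\infty]$. Put $\Phi(u)=e^{au}/(e^{au}+t)$. Fatou's lemma gives
$$\liminf\frac{E(q)}{T^2}\ge\rho(1)\Big(\int_{-\infty}^0|u|\Phi\,du+\int_0^\infty u(1-\Phi)\,du\Big).$$
The bracket is infinite unless $a>0$ and $0<t<\infty$. In that case it is half the second moment of a logistic distribution, namely $(\pi^2/6+\frac12\log^2t)/a^2$.

(b) We have $v(u)=\prod_i(1+a_iu)^2$, where $0<a_i\le T/(1-z)$ and $2\sum a_i=1$. This gives the convergence. It also gives $v(u)\le e^u$ when $1+Tu\ge z$. Once all $a_i\le1/4$, concavity of the logarithm gives $v(u)\ge(1+u/4)^4$ for $u\ge0$.

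Dominated convergence therefore applies on $[z,b]$, while $[-1,z]$ is controlled by $B$. For each fixed $t>0$,
$$\frac1T\Big(\int\frac w{w+tw(1)}\,d\rho-\nu\Big)\to-\rho(1)\log t.$$
By monotonicity in $t$, it follows that $\gamma/w(1)\to1$. The same bounds allow us to pass to the limit in $E(q)/T^2$. We obtain the expression in (a) with $a=t=1$. ∎

We say that $w$ has *width $T$ at $y$*, with constant $K_0$, if $w(y)>0$ and
$$\frac{w(x)}{w(y)}\le\frac{K_0}{(1+(y-x)/T)^3}\ \text{ on }[-1,y],\qquad \frac{w(y)}{w(x)}\le\frac{K_0}{(1+(x-y)/T)^3}\ \text{ on }[y,b].$$
The property persists when $T$ is increased.

**Lemma 3.** *There is $K_1=K_1(K_0,\rho)$ such that $\theta$ is feasible whenever $w$ has width $T$ at $\theta$ and $-1<\theta\le1-K_1T$.*

*Proof.* Normalize $w(\theta)=1$, and put $\eta=2K_0T$ and $u=|x-\theta|/T$. To the left of $\theta$ we have $|g|\le K_0Tu(1+u)^{-3}\le\eta/2$, so that $|g|/(g+\eta)\le u(1+u)^{-3}$. To the right, $\eta/(g+\eta)\le\min(1,2K_0^2u^{-4})$. Hence
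$$\int\frac g{g+\eta}\,d\rho\ge\int_\theta^bd\rho-KT\ge\nu+c(1-\theta)-KT.$$
This exceeds $\nu$ if $K_1$ is large enough. ∎

## 4 Convergence of Chebyshev filters

We compare three choices of cutoff: the exact eigenvalue, the best value for a given degree, and the smallest Ritz value.

### 4.1 The exact cutoff

The Chebyshev filter for $[\lambda_n,\lambda_{p+1}]$ converges to $C_d$, so Proposition 1 applies to it. This filter is as large at its interior extrema as at the cutoff. Wanted directions close to the cutoff are therefore exchanged for directions far down the spectrum, and each exchange costs an amount of order one.

**Theorem 4.** *Under the standing assumption, and for fixed $d\ge2$, we have as $k,m\to\infty$*
$$E\big((x+1)^k\big)\sim\frac\kappa{k^2},\qquad E(C_k)\asymp\frac{\log^2k}{k^2},\qquad E(C_d^m)\asymp\frac{\log m}m.$$

*Proof.* The first statement is Lemma 2(b) with $T=1/k$ and $B=0$.

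Put $(T,\alpha,M)=(k^{-2},2,1)$ in the second case and $(m^{-1},1,m^{-1/2})$ in the third. On $[-1,1]$ we have $w\le1$, and
$$\int_{-1}^1w\,d\rho\asymp\int_{-1}^1(1-x)w\,d\rho\asymp M. \tag{8}$$
For $C_k$ this follows by averaging $\cos^2kt$. For $C_d^m$, the upper bounds follow from $\int_0^\pi\cos^{2m}(dt)\,\mathrm dt\asymp m^{-1/2}$. The lower bounds come from an interval of length $m^{-1/2}$ around an interior extremum of $C_d$.

On the wanted side,
$$\tfrac14\exp\big(c(y/T)^{1/\alpha}\big)\le w(1+y)\le\exp\big(K(y/T)^{1/\alpha}\big),\qquad0\le y\le b-1. \tag{9}$$
Regard both sides of (4) as functions of $\gamma\in[2,T^{-2}]$. By (8) and (9), the left side is $\asymp M/\gamma$ and the right side is $\asymp T\log^\alpha\gamma$. For small $T$, the left side is the larger at $\gamma=T^{-1/4}$ and the smaller at $\gamma=T^{-2}$. At the solution, both sides are therefore $\asymp T\log^\alpha(1/T)$.

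By (8), the first integral in (5) is of the same order. The second is at most $L$ times the right side of (4). ∎

### 4.2 The best cutoff

Lowering the cutoff suppresses the interior extrema but widens the transition. The optimal compromise can be computed.

**Theorem 5.** *Under the standing assumption, as $k\to\infty$,*
$$\inf_{-1<\theta\le1}E(C_k\circ\ell_\theta)\sim\kappa\,\frac{\log^2k}{k^4}.$$
*The cutoff $\theta=1-2\tanh^2(k^{-1}\log k)$ has this asymptotic error.*

This cutoff corresponds to $\lambda_{p+j}$ with $j/n\sim2\rho(1)k^{-2}\log^2k$.

*Proof.* Write $\theta=1-2\tanh^2a$ with $a\ge0$. Then $\ell_\theta(1)=\cosh2a$ and $\ell_\theta'=\cosh^2a$, so that
$$w(1)=\cosh^2(2ka),\qquad T=\frac{w(1)}{w'(1)}=\frac{\tanh a}{k\tanh(2ka)}.$$
If $ka\to\infty$, then $T/(1-z)\le T/(1-\theta)\to0$. For $a=k^{-1}\log k$ we have $T\sim k^{-2}\log k$ and $B\le8k^{-4}=o(T^2)$. Lemma 2(b) gives the stated error.

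For the lower bound, take any cutoffs with $E=O(k^{-4}\log^2k)$. We claim that $\liminf ka/\log k\ge1$. Otherwise $a\le(1-t)k^{-1}\log k$ along a subsequence, for some $t\in(0,1)$. Put $y=k^{-2}\log^{3/2}k$. For large $k$,
$$\ell_\theta(1+y)=\cosh2a+y\cosh^2a\le\cosh\big((2-t)k^{-1}\log k\big).$$
Hence $w\le k^{4-2t}$ on $[1,1+y]$.

If $\gamma\ge k^{4-2t}$, then $f\le1/2$ on this interval, and $E\ge cy^2=ck^{-4}\log^3k$. If $\gamma<k^{4-2t}$, then
$$E\ge\frac1{1+\gamma}\int_{-1}^0w\,d\rho\ge ck^{2t-4}.$$
Both cases contradict the choice of the cutoffs, which proves the claim.

It follows that $T\ge(1-o(1))k^{-2}\log k$ and, by Lemma 2(b), that $v\to e^u$. Lemma 2(a) completes the proof. ∎

### 4.3 Ritz values as cutoffs

The smallest Ritz value lags behind $\lambda_p$, and this lag damps the interior extrema. We will see that a lag of more than $3T/2$ makes their contribution negligible. The actual lag is eventually at least $1.57\,T$.

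**Theorem 6.** *Let the standing assumption hold and fix $d\ge1$.*

*(a) For each $m$, let $q_m$ be a product of $m$ nonzero polynomials $s$ of degree at most $d$, each with $|s|\le|s(1)|$ on $[-1,1]$. This includes Chebyshev filters with arbitrary cutoffs in $(-1,1]$. Then*
$$\liminf_{m\to\infty}m^2E(q_m)\ge\frac{\kappa}{4d^4}.$$

*(b) Algorithm 1 with fixed degree $d$ satisfies $m^2E(q_m)\to\kappa/(4d^4)$.*

*Proof.* (a) Normalize each factor by $s(1)=1$. The coefficients are then uniformly bounded, so $\log s(1+y)^2=2s'(1)y+O(y^2)$ uniformly. Markov's inequality gives $|s'(1)|\le d^2$. With $T=1/(2md^2)$, every subsequence thus has a further subsequence to which Lemma 2(a) applies.

(b) *Step 1: the cutoffs tend to $1$.* Suppose that $\theta_j\uparrow\theta_\infty<1$, and fix $\theta\in(\theta_\infty,1)$. The logarithmic derivative of $s_j^2$ on $[\theta_j,b]$ has a positive lower bound independent of $j$. Also, $s_j^2\le s_j(\theta_j)^2$ on $[-1,\theta_j]$. Hence $w_m(x)/w_m(\theta)$ is at most $e^{-cm(\theta-x)}$ for $x\le\theta$ and at least $e^{cm(x-\theta)}$ for $x\ge\theta$.

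So $w_m$ has width $1/m$ at $\theta$, with a constant independent of $m$. By Lemma 3, $\theta$ is feasible for large $m$. This contradicts $\theta_m<\theta$.

It follows that $s_j'(1)/s_j(1)\to d^2$, and hence
$$T_m:=\frac{w_m(1)}{w_m'(1)}\sim\frac1{2md^2}.$$
All zeros of $q_m$ lie in $(-1,z_0]$, where $z_0=\cos(\pi/(2d))$. By Lemma 2(b), $v\to e^u$ locally uniformly.

*Step 2: the lag.* We claim that
$$\liminf_{m\to\infty}\frac{1-\theta_m}{T_m}\ge\frac{43}{27}-\frac1{64}>1.57. \tag{10}$$
Consider a subsequence on which the ratio has a finite limit $\tau$. For each $m$, choose a feasible $\theta\ge\theta_m-T_m^2$, with its parameter $\eta$. The integral condition in (6) reads
$$\int_\theta^1d\rho>\int_\theta^b\frac{d\rho}{1+g/\eta}+\int_{-1}^\theta\frac{|g|/\eta}{1-|g|/\eta}\,d\rho. \tag{11}$$
We have $w_m(\theta+T_mu)/w_m(\theta)\to e^u$. Since $g+\eta>0$ at $\theta-T_m$, the numbers $T_mw_m(\theta)/\eta$ are bounded. We may assume that they converge to some $t\ge0$. Then $g(\theta+T_mu)/\eta\to tue^u$.

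Divide (11) by $\rho(1)T_m$, use $r/(1-r)\ge r+r^2$ for $0\le r<1$, and apply Fatou's lemma. This gives
$$\tau\ge\int_0^\infty\frac{du}{1+tue^u}+t+\frac{t^2}4.$$
To bound the integral, use $1/y\ge2\chi-\chi^2y$ with $\chi(u)=(1+u)e^{-3u/2}$. Since
$$\int_0^\infty\chi\,du=\frac{10}9,\qquad\int_0^\infty\chi^2\,du=\frac{17}{27},\qquad\int_0^\infty\chi^2ue^u\,du=\frac98,$$
we obtain
$$\tau\ge\frac{43}{27}-\frac t8+\frac{t^2}4\ge\frac{43}{27}-\frac1{64}.$$

*Step 3: the oscillating part.* Convexity of $C_d$ on $[1,\infty)$ gives $s_j(1)\ge1+d^2(1-\theta_j)$. By (10), $s_j(1)^2\ge1+1.57/j$ for large $j$. Thus $w_m(1)\ge cm^{1.57}$.

Choose $j_0$ with $\theta_{j_0}\ge z_0$, and put $N=m-j_0$. Hölder's inequality gives
$$\int_{-1}^{z_0}w_m\,dx\le K\prod_{j=j_0}^{m-1}\Big(\int_{-1}^{\theta_j}s_j^{2N}\,dx\Big)^{1/N}\le K\int_{-1}^1C_d^{2N}\,dx\le Km^{-1/2}.$$
Therefore $B=O(m^{-2.07})=o(T_m^2)$, and Lemma 2(b) gives $E(q_m)\sim\kappa T_m^2$. ∎

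## 5 Optimal acceleration

### 5.1 A lower bound for all filters

A polynomial of degree $k$ cannot separate a wanted interval of length $ck^{-2}$ from the unwanted spectrum next to it. This gives a bound for matrices of finite order, which also permits some extra vectors.

**Theorem 7.** *Let $A$ be any symmetric matrix, let $r,c_1>0$ and $k\ge1$, and put $y=r/(16k^2)$. Suppose that every closed subinterval of $[\lambda_p-r,\lambda_p+r]$ of length $y$ contains at least $c_1ny$ eigenvalues. Let $\Omega$ be standard Gaussian with $p'$ columns, where $0\le p'-p\le c_1ny/10$. Let $q$ be a deterministic polynomial of degree at most $k$ with $\operatorname{rank}q(A)\ge p'$. Then any choice of a $p$-dimensional subspace $X$ of the span of $q(A)\Omega$ satisfies*
$$\mathbb E\,e(X)\ge\frac{c_1r^2}{2560}\,\frac n{k^4}.$$

For equispaced eigenvalues, $p/n\to\nu\in(0,1)$ and a bounded number of extra vectors, this covers all $k\le c\sqrt n$. That is the scale $\delta^{-1/2}$ at which the gap-dependent estimates take over.

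*Proof.* Let $M$ be the maximum of $|q|$ on $[\lambda_p-r,\lambda_p+2y]$. By Markov's inequality, $|q|\ge M/2$ on a subinterval of length $4y$. The leftmost quarter of this subinterval lies to the left of $\lambda_p-y$. We can therefore form $N\ge c_1ny$ disjoint pairs $(i,j)$ with
$$\lambda_p+y\le\lambda_i\le\lambda_p+2y,\qquad\lambda_j\le\lambda_p-y,\qquad w_i\le4w_j,$$
where $w_l=q(\lambda_l)^2$. In particular, $p'<n$.

Let $\Pi$ be the orthogonal projector onto the span of $q(A)\Omega$. We claim that each pair satisfies
$$\mathbb E(1-\Pi_{ii}+\Pi_{jj})\ge1/5. \tag{12}$$
The diagonal of $\Pi$ depends continuously on the weights. Adding a small constant to all of them, we may assume that they are positive. With $\omega_l^T$ the rows of $\Omega$, the Sherman–Morrison formula gives
$$\frac{\Pi_{ii}}{1-\Pi_{ii}}=w_i\,\omega_i^TS^{-1}\omega_i,\qquad S=\sum_{l\ne i}w_l\omega_l\omega_l^T.$$

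Exchanging rows $i$ and $j$ of $\Omega$ produces a projector $\Pi'$ with the same distribution. For it,
$$\frac{\Pi'_{jj}}{1-\Pi'_{jj}}=w_j\,\omega_i^T(S')^{-1}\omega_i,\qquad S'=S+(w_i-w_j)\omega_j\omega_j^T\preceq4S.$$
The second ratio is at least $1/16$ of the first. Hence $\Pi_{ii}\le4/5$ or $\Pi'_{jj}\ge1/5$, and (12) follows.

Finally, $\xi_l\le\Pi_{ll}$ for all $l$, and $\sum_l(\Pi_{ll}-\xi_l)=p'-p$. By (1) and (12),
$$\mathbb E\,e(X)\ge y\big(N/5-(p'-p)\big)\ge c_1ny^2/10.$$
This is the stated bound. ∎

In the limit, the bound extends to filters chosen with full knowledge of $A$ and $\Omega$.

**Corollary 8.** *Under the standing assumption, with block size $p$, there is $c>0$ such that the following holds for each fixed $k\ge1$. Every nonzero $q$ of degree at most $k$ has $E(q)\ge2ck^{-4}$. With probability tending to one, all these filters simultaneously have $e\ge cnk^{-4}$.*

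*Proof.* Theorem 7 applies for large $n$, with $r$ and $c_1$ independent of $k$. Since $e/n$ is bounded, Proposition 1 gives the first claim.

By the Lipschitz property in the proof of Proposition 1, each $q\ne0$ has a neighbourhood on which $e/n\ge ck^{-4}$ with probability tending to one. Finitely many such neighbourhoods cover the unit sphere of coefficients, and scaling $q$ does not change the subspace. ∎

### 5.2 A method that attains the bound

The logarithm in Theorem 5 is caused by extrema of equal height. Polynomials of the fourth kind have decaying extrema, a property that is also exploited in multigrid smoothing [13]. On $[-1,1]$ we have $|W_d|\le W_d(1)=2d+1$ and $(1-t)W_d(t)^2\le2$. Thus
$$\frac{W_d(t)^2}{W_d(1)^2}\le\frac2{1+d^2(1-t)},\qquad-1\le t\le1. \tag{13}$$

**Lemma 9.** *Let $-1<\theta_0\le\theta\le1$, $d\ge1$ and $y\in[\theta,b]$. Then $(W_d\circ\ell_\theta)^6$ has width $T=d^{-2}+d^{-1}\sqrt{y-\theta}$ at $y$, with a constant that depends only on $\theta_0$ and $b$.*

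*Proof.* Put $t_0=\ell_\theta(y)$ and note that $1\le\ell_\theta'\le K$. The zeros $z_i=\cos(2\pi i/(2d+1))$ of $W_d$ satisfy $1-z_i\le5i^2/d^2$. Let
$$J=\max\big(1,\lfloor d\sqrt{(y-\theta)/L}\rfloor\big).$$
Then $J\le d$ and $J\asymp d^2T$. For $i\le J$ and $t\in[1,t_0]$ we have $t-z_i\le KJ^2/d^2$. Hence
$$\frac{W_d'(t)}{W_d(t)}=\sum_i\frac1{t-z_i}\ge\frac{cd^2}J\ge\frac cT.$$
Since $W_d$ is convex on $[1,\infty)$, it follows that
$$W_d(t')/W_d(t)\ge1+c(t'-t)/T\qquad(1\le t\le t_0,\ t'\ge t).$$

Use this with $(t,t')=(t_0,\ell_\theta(x))$ when $x\ge y$, and with $(\ell_\theta(x),t_0)$ when $\theta\le x\le y$. When $x<\theta$, use it with $(1,t_0)$ and combine with (13) and $d^2\ge1/T$. In each case, the relevant ratio of values of $W_d^2$ is at most $K/(1+|x-y|/T)$. Cubing gives the result. ∎

**Theorem 10.** *Under the standing assumption, Algorithm 1 with doubling satisfies $E(q_m)\asymp k^{-4}$, where $k=3(2^m-1)$ is the number of block products.*

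*Proof.* The lower bound is Corollary 8. For the upper bound we first locate the cutoffs.

Let $y\in[\theta_j,b]$. By (2), each $s_l^2$ with $l<j$ is at most $s_l(y)^2$ to the left of $y$, and at least $s_l(y)^2$ to the right. Lemma 9 therefore shows that
$$w_{j+1}\text{ has width }4^{-j}+2^{-j}\sqrt{y-\theta_j}\text{ at }y, \tag{14}$$
with a constant independent of $j$ and $y$.

Put $T_j=4^{-j}+2^{-j}\sqrt{1-\theta_j}$. Then $\theta_{j+1}\ge1-K_1T_j$. This follows from (14) and Lemma 3 if $1-K_1T_j\ge\theta_j$, and from (2) otherwise. The numbers $a_j=4^j(1-\theta_j)$ thus satisfy $a_{j+1}\le4K_1(1+\sqrt{a_j})$, so they are bounded.

Now let $j$ be large. Write $T=4^{-j}$ and $w=w_{j+1}$, normalized by $w(1)=1$. By (14), $w$ has width $KT$ at $1$. Hence
$$\int_{-1}^1w\,d\rho\le KT,\qquad\int_{-1}^1(1-x)w\,d\rho\le KT^2. \tag{15}$$

Next we show that $\gamma\ge c$. All zeros of $q_{j+1}$ lie in $(-1,1)$. With $\tau=1/w'(1)\le1$, the product form of $w$ gives $w(1+t)\ge(1+t/(2\tau))^2$ for $t\ge-2\tau$. If $\gamma\le1/4$, the left side of (4) is therefore at least $c\tau$. The right side is at most $K\gamma\tau$. Hence $\gamma\ge c$.

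By (15), the first integral in (5) is at most $KT^2$, and both sides of (4) are at most $KT$. Since $1-f$ decreases on $[1,b]$, there is a constant $K_2$ such that $f(y)\ge1/2$ at $y=1+K_2T$. This means that $\gamma\le w(y)$, so $1-f(x)\le w(y)/w(x)$ for $x\ge y$.

By (14), $w$ has width $KT$ at $y$. The second integral in (5) is thus also at most $KT^2$. Since $T\asymp k^{-2}$, the proof is complete. ∎

## 6 Comparison with gradient-type methods

The methods of [3] have the form
$$P_j=(I-X_jX_j^T)(G_j+\beta_jP_{j-1}),\qquad X_{j+1}=(X_j-\mu_jP_j)(I+\mu_j^2P_j^TP_j)^{-1/2}, \tag{16}$$
where $G_j=X_jX_j^TAX_j-AX_j$ and $P_{-1}=0$. RSD takes $\beta_j=0$. RCG takes the Polak–Ribière value $\langle G_j-G_{j-1},G_j\rangle/\|G_{j-1}\|_F^2$ for $j\ge1$, here without restarts. In both methods, $\mu_j$ is a global minimizer of $e(X_{j+1})$ over $\mu\ge0$.

### 6.1 Warm starts

Let $X_0$ be the polar factor of $\binom I{Z_0}$, where $Z_0=\varepsilon\Gamma/\sqrt n$. The matrix $\Gamma\in\mathbb R^{(n-p)\times p}$ is standard Gaussian, and $\varepsilon=\varepsilon_n>0$ tends to zero at an arbitrary rate. If $\delta>0$ and $\varepsilon$ is small enough, $X_0$ lies with high probability in the $O(\sqrt\delta)$ neighbourhood studied in [3].

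The limiting errors will have the form
$$E_{\rm w}(R)=\int_1^b\!\int_{-1}^1(y-x)R(x,y)^2\,d\rho(x)\,d\rho(y).$$
Let $\sigma$ be the image of this product measure under $h=y-x$. Its density is at most $Kh$ on $[0,L]$ and at least $ch$ near zero. For $R=r(y-x)$ we have
$$E_{\rm w}(R)=Q(r):=\int h\,r(h)^2\,d\sigma.$$
To the coefficients in (16) we associate the polynomials
$$r_0=1,\qquad\pi_{-1}=0,\qquad\pi_j=hr_j+\beta_j\pi_{j-1},\qquad r_{j+1}=r_j-\mu_j\pi_j.$$

**Proposition 11.** *Fix $k$ and let $n\to\infty$, with the warm start above.*

*(a) For a filter $q$ without zeros in $[1,b]$, $e/(n\varepsilon^2)\to E_{\rm w}(q(x)/q(y))$.*

*(b) If the coefficients $\mu_j,\beta_j$, $j<k$, are bounded in probability, then $e(X_k)/(n\varepsilon^2)-Q(r_k)\to0$. The coefficients may depend on $A$ and $\Gamma$.*

*(c) The coefficients of RSD and RCG converge to those of steepest descent and conjugate gradients for $Q/2$ on $L^2(\sigma)$, started at $r_0=1$.*

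*Proof.* We work on the event $\|\Gamma\|_2\le2\sqrt n$, whose probability tends to one. Matrix error terms are measured in the spectral norm. Write $A=\operatorname{Diag}(\Lambda_1,\Lambda_2)$ with $\Lambda_1$ of order $p$, and put $\mathcal HZ=Z\Lambda_1-\Lambda_2Z$.

Let $X=\binom UZ$ be orthonormal, with $U=I+O(\varepsilon^2)$ and $Z=O(\varepsilon)$. From $I-UU^T=UZ^TZU^{-1}$ and $X^TAX=\Lambda_1+O(\varepsilon^2)$ we get
$$e(X)=\langle Z,\mathcal HZ\rangle+O(n\varepsilon^4),\qquad G=\binom{O(\varepsilon^2)}{\mathcal HZ+O(\varepsilon^3)}. \tag{17}$$
Moreover, for continuous $\varphi$,
$$\frac1{n^2}\sum_{i,j}\varphi(\lambda_{p+j},\lambda_i)\Gamma_{ji}^2\to\int_1^b\!\int_{-1}^1\varphi(x,y)\,d\rho(x)\,d\rho(y), \tag{18}$$
since the mean converges and the variance is $O(n^{-2})$.

A filter replaces $Z_0$ by $q(\Lambda_2)Z_0q(\Lambda_1)^{-1}$, so (17) and (18) give (a).

For (b), induction in (16) gives
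$$X_j=\binom{I+O(\varepsilon^2)}{r_j(\mathcal H)Z_0+O(\varepsilon^3)},\qquad P_j=\binom{O(\varepsilon^2)}{\pi_j(\mathcal H)Z_0+O(\varepsilon^3)}. \tag{19}$$
The induction uses (17), $X_j^TP_{j-1}=O(\varepsilon^2)$ and $P_j^TP_j=O(\varepsilon^2)$. Applying (18) to the finitely many powers of $y-x$ that occur proves (b).

We prove (c) by induction as well. The limiting iterations never terminate, because $\sigma$ has a density and $r_j(0)=1$. Their directions are therefore nonzero and their steps are positive. Suppose that the coefficients before step $j$ converge. Then $\beta_j$ converges by (17)–(19).

It remains to treat $\mu_j$, for which we must exclude a distant minimizer. Drop the index $j$. Let $P=\sum_i\varsigma_iu_iv_i^T$ be a compact singular value decomposition, and put
$$x_i=Xv_i,\qquad t_i=\mu\varsigma_i,\qquad h_i=x_i^TAx_i-u_i^TAu_i.$$
The step replaces $x_i$ by $(x_i-t_iu_i)/\sqrt{1+t_i^2}$. As in [3, §5.2], this gives
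$$e(X(\mu))-e(X)=\sum_i\frac{h_it_i^2+2t_i\,u_i^TAx_i}{1+t_i^2}.$$
Since $u_i\perp X$, we have $|u_i^TAx_i|\le\|G\|_2\le K\varepsilon$ and $h_i\ge-K\varepsilon^2$. By (18) and (19), with probability tending to one, $\|P\|_2\asymp\varepsilon$ and
$$\sum_ih_i\varsigma_i^2=\operatorname{Tr}(P^TP\,X^TAX)-\operatorname{Tr}(P^TAP)\ge cn\varepsilon^2.$$
The constants here may depend on $j$.

Put $t=\mu\|P\|_2$ and $\bar t=t/\sqrt{1+t^2}$. Write $h_i=(h_i+K\varepsilon^2)-K\varepsilon^2$, and replace $1+t_i^2$ by $1+t^2$ in the nonnegative terms. For small $\varepsilon$ we obtain
$$e(X(\mu))-e(X)\ge n\bar t\,(c\bar t-K\varepsilon).$$
Every minimizer thus has $\bar t\le K\varepsilon$, that is, $\mu\le K$.

On bounded intervals, $e(X(\mu))/(n\varepsilon^2)$ converges uniformly to the strictly convex quadratic $Q(r_j-\mu\pi_j)$. Hence the minimizers converge. ∎

### 6.2 Sharp rates

**Theorem 12.** *Under the standing assumption and with the warm start of §6.1, the limiting errors satisfy the following.*

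*(a) Every filter of degree at most $k$ without zeros in $[1,b]$ has $E_{\rm w}\ge ck^{-6}$. The same holds after $k$ steps of (16) with coefficients that are bounded in probability as $n\to\infty$. The constant $c$ depends only on $\rho$.*

*(b) Unrestarted RCG and the filter $W_{\lfloor k/3\rfloor}^3$ have $E_{\rm w}\asymp k^{-6}$.*

*(c) RSD has $E_{\rm w}\asymp k^{-3}$.*

*(d) The filter $C_k$ has $E_{\rm w}\asymp k^{-2}$. For fixed $d\ge2$, the filter $C_d^m$ has $E_{\rm w}\asymp m^{-3/2}$.*

*Proof.* (a) In both classes, $R(\cdot,y)$ is a polynomial of degree at most $k$ with $R(y,y)=1$. Let $\Delta=k^{-2}\min(\frac18,\frac{b-1}2)$ and $y\in[1,1+\Delta]$. Markov's inequality on $[0,y]$ gives a subinterval of length $2\Delta$ on which $|R(\cdot,y)|\ge1/2$. At least half of it lies in $[0,1]$. The inner integral in $E_{\rm w}$ is therefore at least $c\Delta^2$, and $E_{\rm w}\ge c\Delta^3$.

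(b) Conjugate gradients minimize $Q$ over the polynomials of degree at most $k$ with $r(0)=1$. Take
$$r(h)=\big(W_d(1-2h/L)/W_d(1)\big)^4,\qquad d=\lfloor k/4\rfloor.$$
By (13),
$$Q(r)\le K\int_0^\infty h^2(1+k^2h)^{-4}\,dh\le Kk^{-6}.$$
For the filter, Lemma 9 shows that $w$ has width $Kk^{-2}$ at $1$. Writing $y-x=(y-1)+(1-x)$ splits $E_{\rm w}$ into two terms, each at most $Kk^{-4}k^{-2}$. The lower bounds follow from (a).

(c) This is the known rate of steepest descent for such a measure; see [19]. We include a short proof based on Akaike's monotonicity [1]. Norms and inner products are those of $L^2(\sigma)$. Put
$$u_k=\frac{hr_k}{\|hr_k\|},\qquad z_k=\frac1{\mu_k}=\langle u_k,hu_k\rangle\le L,\qquad V_k=\|(z_k-h)u_k\|>0.$$
Then $V_ku_{k+1}=(z_k-h)u_k$ and $u_{k+1}\perp u_k$. Hence
$$V_k=\langle(z_{k+1}-h)u_{k+1},u_k\rangle\le V_{k+1}.$$
Since $V_k^2\le Lz_k$, we have $z_k\ge z_*:=V_0^2/L$ for all $k$.

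On $[0,z_*]$ it follows that $(1-h/z_*)^k\le r_k(h)\le e^{-kh/L}$. Thus
$$\widetilde Q_k:=\int_0^{z_*}hr_k^2\,d\sigma\asymp k^{-3},$$
which gives the lower bound. For the upper bound, observe that
$$Q(r_k)-Q(r_{k+1})=\frac{\|hr_k\|^2}{z_k}\ge\frac{z_*}L\big(Q(r_k)-\widetilde Q_k\big).$$
Hence $Q(r_{k+1})\le(1-z_*/L)Q(r_k)+Kk^{-3}$, and therefore $Q(r_k)\le Kk^{-3}$.

(d) Since $1-x\le y-x\le L$, relations (8) and (9) give
$$E_{\rm w}\asymp M\int_1^bw^{-1}\,d\rho\asymp MT,$$
with $M$ and $T$ as in the proof of Theorem 4. ∎

## 7 Conclusion

When the spectral gap is unresolved, the cutoff $\lambda_{p+1}$ is a poor choice for reducing the trace error. In the limit studied here, even unaccelerated RSD outperforms it from a warm start. RCG reaches the rate $k^{-6}$ without spectral information, and neither other bounded coefficients in (16) nor a filter without zeros in the wanted interval can improve this exponent. From a random start, the best rate for polynomial filters is $k^{-4}$, and Ritz values supply the cutoffs needed to reach it.

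These results agree qualitatively with the experiments in [3]. They are not quantitative predictions for those experiments, in which $p/n$ is small. The lower bounds do not cover methods that search a much larger space, such as LOBCG or block Lanczos. The rates of RSD and RCG from a fully random start in this limit remain open.
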